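# Necessary and sufficient conditions for consistency of Gaussian support vector machines

Claude

*Autonomous unpublished manuscript*

We consider the *support vector machine* (SVM) with a Gaussian kernel of width $\sigma$, an offset, and $L_1$ penalties of weight $c$, trained on $m$ independent examples in a fixed dimension $n$. We determine exactly which deterministic sequences $c=c_m$ and $\sigma=\sigma_m$ make its error tend to the Bayes error for every compactly supported distribution. They are those for which

$$\frac{c\,m\,\sigma^n}{(1+\sigma)^j}\to\infty\ \text{ for every } j,\qquad \frac{\log(2+c)}{m^{1/n}\log(1+\sigma^2m^{1/n})}\to0 .$$

For bounded widths the restriction to compact support can be removed. For a fixed width the admissible penalties extend from just above $1/m$ to $\exp\bigl(o(m^{1/n}\log m)\bigr)$, and no further.

The main difficulty is to show that the second condition is necessary at every width. We do this by proving that the Lagrange multipliers are determined locally, and that fitting mislabelled points forces a positive proportion of the correctly labelled points to become support vectors.

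**CONTENTS**

1. Introduction
2. KT conditions and other preliminaries
3. Sufficiency of the conditions
4. Penalties that are too small
5. The cost of exact separation
6. Locality of the multipliers
7. Mislabelled data
8. Additional issues
9. Conclusion

References

## 1. Introduction

Let points $v_i\in\mathbb R^n$ with labels $a_i=\pm1$, $i=1,\dots,m$, be drawn independently from a distribution $\mu$. Let $\mathcal H$ be the reproducing kernel Hilbert space of

$$\mathcal K(v,v')=\exp\bigl(-|v-v'|^2/(2\sigma^2)\bigr).$$

The usual nonlinear SVM obtains a classification function $f=w+b$ by solving

$$\underset{w\in\mathcal H,\ b\in\mathbb R}{\text{minimize}}\quad \tfrac12\|w\|^2+c\sum_{i=1}^m\bigl(1-a_if(v_i)\bigr)_+ . \tag{1.1}$$

The optimal $w$ is unique. If the optimal $b$ is not, any measurable choice may be made. We write $\operatorname{err}(f)=\mu\{\operatorname{sgn}f(v)\ne a\}$, with $\operatorname{sgn}0=1$, and $\operatorname{err}_*$ for the *Bayes error*, the least error of any measurable function.

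The user has to supply $c$ and $\sigma$, and this is a recurring concern of Fletcher and Zanghirati (2010). On clean chessboard data they find that a very large $c$ is needed to recover the exact separation. When a few points are mislabelled, exact separation gives a badly distorted contour and a finite penalty is preferable. They also report that training can break down when $\sigma$ is poorly matched to the spacing of the data. These observations lead one to ask exactly which pairs $(c,\sigma)$ can be relied on. We answer this question for large samples. Put

$$\nu=m^{1/n},\qquad \Lambda=\nu\log(1+\sigma^2\nu).$$

**Theorem 1.1.** Fix $n\ge1$. Let $c=c_m$ and $\sigma=\sigma_m$ be deterministic sequences of positive numbers, and let $f_m$ solve (1.1). The following are equivalent.

(a) $\mathbb E\operatorname{err}(f_m)\to\operatorname{err}_*$ for every compactly supported $\mu$.

(b) $\operatorname{err}(f_m)\to\operatorname{err}_*$ almost surely for every compactly supported $\mu$.

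(c) The sequences satisfy

$$c\,m\,\sigma^n(1+\sigma)^{-j}\to\infty\quad\text{for every } j\ge0, \tag{1.2}$$

$$\log(2+c)/\Lambda\to0. \tag{1.3}$$

If $\sigma_m$ is bounded, the words 'compactly supported' may be omitted from (a) and (b).

Some special cases are as follows.

| Choice | The SVM is consistent if and only if |
|---|---|
| $c$ fixed | $m\sigma^n\to\infty$ and $\log(1+\sigma)=o(\log m)$ |
| $\sigma$ fixed | $cm\to\infty$ and $\log(2+c)=o(m^{1/n}\log m)$ |
| $\sigma=m^{-s}$, $0<s<\frac1{2n}$ | $cm^{1-ns}\to\infty$ and $\log(2+c)=o(m^{1/n}\log m)$ |
| $\sigma=m^{-s}$, $\frac1{2n}\le s<\frac1n$ | $cm^{1-ns}\to\infty$ and $\log(2+c)=o(m^{2/n-2s})$ |

In Section 2 we collect the optimality conditions and some facts about polynomials. Sufficiency is proved in Section 3, and the necessity of (1.2) in Section 4. The next three sections deal with the necessity of (1.3). Section 5 estimates the norm needed to separate mislabelled data, Section 6 shows that distant points have little effect on a multiplier, and Section 7 combines the two. Section 8 gives consequences for the two primal problems of Fletcher and Zanghirati.

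Much is known about sufficient conditions. Universal consistency of SVMs is due to Steinwart (2002, 2005) and Zhang (2004). Shrinking Gaussian widths are treated by Vert and Vert (2006), Steinwart and Scovel (2007), Steinwart and Christmann (2008) and Hamm and Steinwart (2021), often without an offset and with rates of convergence. That the capacity of a Gaussian ball grows only polylogarithmically with its radius is shown by Kühn (2011) and Belkin (2018). Our sufficiency proof follows the established route through clipping and covering numbers, arranged so that no logarithmic factor is lost.

Less is known about necessity. Keerthi and Lin (2003) describe the extremes of the $(c,\sigma)$ plane for a fixed data set. Belkin, Ma and Mandal (2018) show that fitting noisy labels with a fixed Gaussian kernel needs a norm exponential in $m^{1/n}$, but this does not give a lower bound on the error. The inconsistency theorems of Rakhlin and Zhai (2019), Beaglehole, Belkin and Pandit (2023) and Haas *et al.* (2023) concern regression. So does the analysis of Gaussian interpolation at all widths by Medvedev, Vardi and Srebro (2024), which also relies on a Gaussian universality ansatz. A large squared error does not imply a wrong sign, since $f$ might dip below zero only in tiny islands around mislabelled points. Excluding such islands is our main task. We know of no earlier necessary and sufficient condition on $(c_m,\sigma_m)$ for (1.1).

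*Notation*

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $\mathcal H$. For a vector or a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients. The cube $z+[-r,r]^n$ is $\mathcal C(z,r)$. The letter $C$ denotes a constant which may change from line to line. It depends only on $n$, except in Sections 3 and 4, where it may depend on any quantity held fixed as $m\to\infty$.

## 2. KT conditions and other preliminaries

### 2.1. KT conditions

Suppose the points are distinct, so that the kernel matrix is positive definite. Then $w=\sum_i\beta_i\mathcal K(v_i,\cdot)$ with $\beta_i=a_ix_i$, and the multipliers $x_i$ are unique. Optimality is equivalent to $\sum_i\beta_i=0$ together with

$$0\le x_i\le c,\qquad x_i>0\Rightarrow a_if(v_i)\le1,\qquad x_i<c\Rightarrow a_if(v_i)\ge1. \tag{2.1}$$

Points with $x_i>0$ are *support vectors*. If the offset is *frozen* at a given value, then (2.1) alone characterizes the solution. Exact separation is the case $c=\infty$.

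**Lemma 2.1.** Let $h\in\mathcal H$ satisfy $a_ih(v_i)\ge1$ at every support vector. Then $\|w\|^2\le\|\beta\|_1\le\|h\|^2$. With a frozen offset, $\|w\|^2\le(1+|b|)\|\beta\|_1$ and $\|\beta\|_1\le(1+|b|)\|h\|^2$.

*Proof.* Combine $\|\beta\|_1\le\langle w,h\rangle\le\|w\|\|h\|$ with $\|w\|^2=\sum_i\beta_i(f(v_i)-b)\le\|\beta\|_1-b\sum_i\beta_i$. □

For finite $c$, comparison with $f=0$ in (1.1) also gives

$$\|w\|^2\le2cm,\qquad \sum_i\bigl(1-a_if(v_i)\bigr)_+\le m. \tag{2.2}$$

### 2.2. Scaling

We mostly use the coordinates $u=\nu v$, in which the spacing of the data is of order one. The kernel becomes $\exp(-|u-u'|^2/(2t))$, where $t=\sigma^2\nu^2$. We set

$$r=\min\{t,5\nu\},\qquad\text{so that}\qquad \Lambda\le r\log(et/r)\le10\Lambda. \tag{2.3}$$

For any centre $z$, the functions $(u-z)^\alpha\mathcal K(z,u)$ are an orthogonal basis of $\mathcal H$, with

$$\|(u-z)^\alpha\mathcal K(z,u)\|^2=\alpha!\,t^{|\alpha|}; \tag{2.4}$$

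see Steinwart and Christmann (2008, Section 4.4). Each $w\in\mathcal H$ is entire, and $|w(\zeta)|\le\|w\|\exp(|\operatorname{Im}\zeta|^2/t)$.

Suppose an analytic function is bounded by $M$ on a complex ball of radius $R$. By Cauchy's estimates, its Taylor polynomial of degree $d-1$ has error at most

$$2M(\rho/R)^d \tag{2.5}$$

on the concentric ball of radius $\rho\le R/2$. For $w\in\mathcal H$ and a real centre, the choice $R^2=dt$ gives the error bound

$$2\|w\|\bigl(e^2\rho^2/(dt)\bigr)^{d/2},\qquad 4\rho^2\le dt. \tag{2.6}$$

### 2.3. Polynomials

Polynomials of degree at most $d$ form a space of dimension $N(d)=\binom{d+n}{n}$. We use the inequality of Brudnyi and Ganzburg (1973): if $\mathcal E$ occupies a fraction $\epsilon$ of the volume of a convex body $\mathcal B$, then $\sup_{\mathcal B}|q|\le(4n/\epsilon)^d\sup_{\mathcal E}|q|$ for $\deg q\le d$. For $\mathcal B=[-1,1]^n$ and $d\ge1$, expansion in Chebyshev polynomials turns this into

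$$\|q\|_1\le(C/\epsilon)^d\sup_{\mathcal E}|q|. \tag{2.7}$$

**Lemma 2.2.** Given $\epsilon,D,\rho>0$, there is $\Gamma=\Gamma(n,\epsilon,D,\rho)$ with the following property. For any $r>0$ and any real polynomial $q$ of degree at most $Dr$,

$$\sup_{|u'-u|\le\rho}|\nabla q(u')|\le\Gamma|q(u)|$$

for all $u\in\mathcal C(z,r)$ outside a set of volume $\epsilon r^n$.

*Proof.* Let $\varphi\neq0$ be a real univariate polynomial with zeros $s_j$, at most $Dr$ in number. Since $|1+\xi|\le\exp(\operatorname{Re}\xi+|\xi|^2/2)$, we have for real $s$ and complex $\zeta$

$$|\varphi(s+\zeta)|\le|\varphi(s)|\exp\Bigl(|\zeta|\,|\varphi'(s)/\varphi(s)|+\tfrac12|\zeta|^2\sum_j|s-s_j|^{-2}\Bigr).$$

Up to a constant factor, $\varphi'/\varphi$ is the Hilbert transform of a sum of point masses and Poisson kernels of total mass at most $Dr$. By the weak-type inequality (Loomis 1946), $|\varphi'/\varphi|\le\lambda$ outside a set of length $CDr/\lambda$. Next remove intervals of radius $1/\lambda$ about the $\operatorname{Re}s_j$. The integral of $\sum_j|s-s_j|^{-2}$ over what remains is at most $2Dr\lambda$. So this sum is at most $\lambda^2$ outside a set of length $4Dr/\lambda$.

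Apply this on lines parallel to a unit vector $\omega$. For $u\in\mathcal C(z,r)$ outside a set of volume $CDr^n/\lambda$, we get $|q(u+\zeta\omega)|\le\Gamma_1|q(u)|$ whenever $|\zeta|\le16n\rho$, with $\Gamma_1=\Gamma_1(n,\lambda,\rho)$. By Fubini's theorem, outside a set of twice that volume the bound holds for at least half of all directions.

For such $u$, the homogeneous Taylor term $q_j$ of degree $j$ is bounded by $\Gamma_1|q(u)|(16n\rho)^{-j}$ on half of the unit ball. By the Brudnyi–Ganzburg inequality and homogeneity, it is bounded by $\Gamma_1|q(u)|2^{-j}$ on the ball of radius $\rho$. Its gradient there is at most $j^2/\rho$ times this (Kellogg 1928). Sum over $j$, and take $\lambda$ large. □

## 3. Sufficiency of the conditions

Let $\ell(s)=\min\{2,(1-s)_+\}$ be the clipped loss.

**Lemma 3.1.** Given a cube $\mathcal X$ in the original coordinates and $\epsilon>0$, there is $\delta>0$ such that the following holds whenever $\Lambda\to\infty$. For large $m$, with probability at least $1-e^{-\delta m}$, the sample mean of $1_{\mathcal X}(v)\ell(af(v))$ is within $\epsilon$ of its expectation for all $f=w+b$ with $\|w\|^2\le me^{\delta\Lambda}$.

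*Proof.* Fix a small $\gamma>0$ and a much smaller $\eta>0$. Note that $r\to\infty$. Cover $\nu\mathcal X$ by at most $(C\nu/(\eta^2r))^n$ cubes of side $\eta^2r$. On each, replace $w$ by its Taylor polynomial with $d=\lceil\eta^3r\rceil$. The total number of coefficients is at most $(C\eta)^nm\le\gamma m$. By (2.6) and (2.3), the error at any point is a linear functional of $w$ of norm at most

$$2(e^2n\eta\,r/t)^{d/2}\le2\exp(-\eta^3\Lambda/2).$$

Take any $m$ or fewer points of $\nu\mathcal X$. The map from $w$ to the vector of errors has squared Hilbert–Schmidt norm at most $4me^{-\eta^3\Lambda}$. After its $\lfloor\gamma m\rfloor$ largest singular values are removed, its squared operator norm is at most $4e^{-\eta^3\Lambda}/\gamma$. So there is a linear space of dimension at most $2\gamma m+1$ which approximates the values of every admissible $f$ with sum of squared errors at most $4me^{(\delta-\eta^3)\Lambda}/\gamma$. This is $o(m)$ if $\delta<\eta^3$.

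The loss $\ell$ is monotone and Lipschitz. By the pseudo-dimension bound of Haussler (1992), the empirical $L_1$ covering number $\mathcal N$ of the losses at radius $\epsilon/8$ is at most $(C_0/\epsilon)^{C_0\gamma m}$, with $C_0$ absolute. The probability of a deviation exceeding $\epsilon$ is at most $8\,\mathbb E\mathcal N\,e^{-m\epsilon^2/512}$ (Devroye, Györfi and Lugosi 1996, Theorem 29.1). Choose $\gamma$, $\eta$ and $\delta$ sufficiently small, in that order. □

*Proof that* (c) *implies* (b). Fix $\epsilon>0$. There is a continuous compactly supported $\varphi$ with $\mathbb E(1-a\varphi(v))_+\le2\operatorname{err}_*+\epsilon$. We construct deterministic $h_m\in\mathcal H$, within $\epsilon$ of $\varphi$ on the support of $\mu$, such that $\|h_m\|^2=o(cm)$.

If the support is compact, approximate $\varphi$ there to within $\epsilon/2$ by a polynomial $q$. For $\sigma$ larger than a suitable $\sigma_0\ge1$, take $h_m=q(v)e^{-|v|^2/(2\sigma^2)}$. By (2.4), $\|h_m\|^2\le C\sigma^{2\deg q}$.

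For $\sigma\le\sigma_0$, take a fixed Schwartz function $h$, uniformly within $\epsilon$ of $\varphi$ on $\mathbb R^n$, whose Fourier transform has compact support. Then

$$\|h\|^2=C\sigma^{-n}\int|\hat h(\xi)|^2e^{\sigma^2|\xi|^2/2}\,d\xi\le C\sigma^{-n}.$$

In both cases (1.2) gives $\|h_m\|^2=o(cm)$. For bounded widths only the second construction is needed, and it does not use compactness of the support.

Comparing $f_m$ with $h_m$ in (1.1) and using Hoeffding's inequality, we have almost surely

$$\limsup\frac1m\sum_i\ell(a_if_m(v_i))\le2\operatorname{err}_*+2\epsilon .$$

Choose $\mathcal X$ of probability at least $1-\epsilon$. By (1.3), $\Lambda\to\infty$ and $2c\le e^{\delta\Lambda}$ eventually. Hence (2.2) and Lemma 3.1 give $\limsup\int\ell(af_m(v))\,d\mu\le2\operatorname{err}_*+5\epsilon$ almost surely. Finally

$$\operatorname{err}(f)-\operatorname{err}_*\le\int\ell(af(v))\,d\mu-2\operatorname{err}_* ,$$

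by the inequality of Zhang (2004) applied to $f$ clipped to $[-1,1]$. □

Clearly (b) implies (a). It remains to show that (a) fails if either condition in (c) fails.

## 4. Penalties that are too small

Suppose (1.2) fails. On a subsequence, either $cm\sigma^n$ is bounded, or $\sigma\to\infty$ and $cm\le\sigma^j$ for some fixed $j$.

In the first case let $v$ be uniform on a large cube, with label $+1$ on three quarters of it and $-1$ on the rest. Put $o_i=\sum_{k\ne i}\beta_k\mathcal K(v_k,v_i)$. For a new point $v$, both $\mathbb E|o_i|$ and $\mathbb E|w(v)|$ are at most $cm(2\pi\sigma^2)^{n/2}$ divided by the volume of the cube. We choose the cube so that this is at most $1/100$. By (2.1),

$$x_i=\min\{c,(1-a_ib-a_io_i)_+\}.$$

Suppose $b<1/4$, and put $c'=\min\{c,1\}$. Then $x_i\ge c'(3/4-|o_i|)$ at plus points, and $x_i\le c'(5/4+|o_i|)$ at minus points. If there are $m_\pm$ points of each kind, $\sum\beta_i=0$ gives

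$$\sum_i|o_i|\ge\tfrac34m_+-\tfrac54m_- .$$

The right-hand side is $(1/4+o(1))m$ in probability. So $\Pr(b<1/4)\le0.04+o(1)$. Also $\Pr(|w(v)|\ge1/4)\le0.04$. The expected error is therefore at least $0.17-o(1)$, whereas $\operatorname{err}_*=0$.

In the second case choose an integer $J>j/2$, and use the points $0,1,\dots,J$ of a coordinate axis. Give the origin mass $\epsilon\le1/2$ and label $-1$. Give the other points equal masses, and label $+1$ with probability $3/4$.

With probability tending to one, the contribution of the point $k\ge1$ to the mean training loss exceeds its value at $f(k)=1$ by at least $|f(k)-1|/(10J)$. Comparison with $f\equiv1$ then gives $|f(k)-1|\le30J\epsilon$. The $J$th finite difference of $f$ is at most $C\|w\|\sigma^{-J}$, which tends to zero by (2.2). Hence

$$|f(0)-1|\le30J2^J\epsilon+o(1).$$

For small $\epsilon$ the origin is misclassified, and the excess error is at least $\epsilon$. Thus (1.2) is necessary.

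## 5. The cost of exact separation

For the necessity of (1.3) we use a family of distributions $\mu_p$, $0<p<1/2$. The point $v$ is uniform on the union of $[1,2]\times[0,1]^{n-1}$ and its reflection in the origin. Let $g$ be the sign of the first coordinate. The label is $g$ with probability $1-p$. Otherwise it is $-g$, and the point is *mislabelled*. Thus $\operatorname{err}_*=p$.

From now on we use the coordinates $u=\nu v$. The support is then a union $\Omega=\Omega_+\cup\Omega_-$ of two cubes, each of volume $m$. We allow the sample to have either $m$ or $m+1$ points, with the same $c$ and $\sigma$. This affects none of our estimates beyond constants. In both cases the expected number of sample points in a set is at most its volume.

**Lemma 5.1.** Given $\delta>0$, there is $\epsilon=\epsilon(n,\delta)>0$ such that, for large $r$ and any fixed $z$, the following holds with probability at least $1-\exp(-r^{1/5})$. For every set $\mathcal S$ of at most $\epsilon r^n$ sample points in $\mathcal C(z,r)$, there is a polynomial $P$ in $y=(u-z)/r$ with

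$$\deg P\le\delta r,\qquad\|P\|_1\le e^{\delta r},$$

such that $P\le-1$ on $\mathcal S$ and $P\ge1$ at all other sample points of $\mathcal C(z,r)$.

*Proof.* Put $V=(2r)^n$. For each $d$ with $\sqrt r\le N=N(d)\le V$, put $k=\lceil N/4\rceil$ and $\tau_d=\bigl((N/V)^5/C'\bigr)^d$, where $C'=C'(n)$ is large. We first bound the probability that some $q$ with $\deg q\le d$ and $\|q\|_1=1$ satisfies $|q|\le\tau_d$ at $N+k$ sample points of the cube.

Among the evaluation functionals of these points, choose a basis of their span of maximal volume. Enlarge it to a set $\mathcal B$ of $N$ points. By Cramer's rule, each of the other $k$ functionals is a combination of those of $\mathcal B$, with coefficients of modulus at most one. Let $q_{\mathcal B}$ minimize $\max_{\mathcal B}|q|$ subject to $\|q\|_1=1$. It depends only on $\mathcal B$, and $|q_{\mathcal B}|\le N\tau_d$ at the other $k$ points.

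By (2.7) and $N\le(n+1)^d$, this inequality holds on at most a fraction $C\tau_d^{1/d}$ of the cube. A union bound over the two sets of indices bounds the probability by

$$(eV/N)^N\bigl(CV\tau_d^{1/d}/k\bigr)^k\le2^{-k}.$$

With the stated probability, none of these events occurs, and the points of the cube are at mutual distance at least $\varpi=\exp(-r^{1/4})$ in the variable $y$.

Now put $\mathcal S_0=\mathcal S$ and write $k_j$ for the size of $\mathcal S_j$. If $k_j\ge\sqrt r$, take the least $d$ with $N(d)>k_j$. For large $r$ we have $N(d)\le6k_j/5$. Choose $q$ of degree at most $d$ which vanishes on $\mathcal S_j$, with $\|q\|_1=1$. At most $3k_j/2$ sample points have $|q|\le\tau_d$. So some $\lambda\in(0,\tau_d^2)$ is at distance at least $\tau_d^2/(3k_j)$ from all sample values of $q^2$. The polynomial

$$P_j=3k_j(q^2-\lambda)/\tau_d^2$$

has modulus at least one at the sample points. It is negative on $\mathcal S_j$ and on a disjoint set $\mathcal S_{j+1}$ with $k_{j+1}\le k_j/2$, and positive at the others. Both $\deg P_j$ and $\log\|P_j\|_1$ are at most

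$$Ck_j^{1/n}\log(CV/k_j)\le Cr(2^{-j}\epsilon)^{1/(2n)} .$$

When $k_j<\sqrt r$, we finish with the factors $2|y-y_i|^2/\varpi^2-1$ for $y_i\in\mathcal S_j$. These add $o(r)$ to the degree and to the logarithm of the norm. In the product of all the factors the signs telescope, leaving a negative sign exactly on $\mathcal S_0$. Summing over $j$ and taking $\epsilon$ small completes the proof. □

**Lemma 5.2.** Given $0<\delta\le1$, there is $\epsilon=\epsilon(n,\delta)>0$ with the following property. Suppose $t\to\infty$. Let $\mathcal D$ be a deterministic cube of side at most a fixed power of $r$, and let $\mathcal Z$ be the set of integer points within distance $\sqrt n$ of $\mathcal D\cap\Omega$. Then the following holds with probability tending to one, uniformly in $\mathcal D$.

For every set $\mathcal S$ of sample points with at most $\epsilon r^n$ members in each $\mathcal C(z,r)$, $z\in\mathcal Z$, there is $h\in\mathcal H$ with $\|h\|^2\le e^{\delta\Lambda}$ such that $gh\le-1$ on $\mathcal S\cap\mathcal D$ and $gh\ge1$ at the other sample points of $\mathcal D$. If $p\le2^{-n-1}\epsilon$, the mislabelled points form such a set.

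*Proof.* There are polynomially many centres, so Lemma 5.1 with $\delta'=\delta/30$ applies to all of them. Let $P_z$ be the polynomial for $\mathcal S\cap\mathcal C(z,r)$, let $u^{(1)}$ be the first coordinate, and put

$$h(u)=4\sum_{z\in\mathcal Z}\frac{u^{(1)}}{\nu}\,P_z\Bigl(\frac{u-z}{r}\Bigr)\mathcal K(z,u).$$

On $\Omega$ the factor $u^{(1)}/\nu$ has sign $g$ and modulus between 1 and 2. At a sample point of $\mathcal D$, every term whose cube contains the point has the required sign, and the nearest centre contributes at least 2 in modulus.

If $r=5\nu$, every cube contains $\Omega$. Otherwise $r=t$, and each remaining term has $|y|\ge1$ and modulus at most $8e^{\delta't}|y|^{\delta't}e^{-t|y|^2/2}\le8e^{-t/4}$. The sum of these terms is less than one.

By (2.4), $\|y^\alpha\mathcal K(z,\cdot)\|^2\le(t/r)^{|\alpha|}$ for $|\alpha|\le r$. Hence $\|h\|\le r^{O(1)}(et/r)^{\delta'r}$, and (2.3) gives the bound on the norm. The last assertion follows from Chernoff's inequality. □

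In the other direction, polynomials of low degree cannot come close to separating the data.

**Lemma 5.3.** There are $\kappa=\kappa(n,p)\in(0,1]$ and $C_1=C_1(n)\ge1$ such that, for large $s$ and any fixed cube $\mathcal C(z,s)\subset\Omega$, the following holds with probability at least $1-\exp(-\kappa s^n)$. Let $q$ be a polynomial in $(u-z)/s$ of degree at most $d$, where $1\le d\le\kappa s$, and let $\Delta\ge0$. If $a_iq\ge-\Delta$ at all sample points of the cube, then $\|q\|_1\le C_1^d\Delta$.

*Proof.* Otherwise, by (2.7), one of $\{q>\Delta\}$ and $\{q<-\Delta\}$ fills a quarter of the cube and contains no point of the opposite label. These sets belong to a class of VC dimension at most $N=N(\lfloor\kappa s\rfloor)$.

Except with exponentially small probability, each label has $k\ge ps^n/2$ points in the cube, and these are conditionally uniform. The probability that they miss some such set is at most $2(2ek/N)^N2^{-k/8}$ (Blumer *et al.* 1989). Take $\kappa$ small. □

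## 6. Locality of the multipliers

When $t$ is small compared with $\log m$, a few very close pairs can dominate $\|w\|$. The norm then says little about $f$ at a typical point, and we need a local estimate. We obtain one by adapting the exponential weights of Combes and Thomas (1973) to the inequalities (2.1).

Call the sample *regular about $z$ from scale $L_0$* if the following holds for every $L=2^jL_0$, $j\ge0$. The points in $\mathcal C(z,L)$ are at mutual distance at least $L^{-2}$, and no ball of radius one contains more than $L^{1/(20n)}$ of them. A union bound shows that regularity has probability at least $1-C/L_0$. It implies that $\mathcal C(z,L)$ contains at most $CL^{n+1}$ points.

**Lemma 6.1.** Let $0<c\le\infty$. Suppose that $L_0\ge t^{20n}$, that $L_0$ exceeds a constant depending on $n$, and that the sample is regular about $z$ from scale $L_0$. Then

$$|\beta_i|\le(1+|b|)\exp\bigl(|u_i-z|^{1/3}\bigr),\qquad u_i\notin\mathcal C(z,L_0/2). \tag{6.1}$$

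If $h\in\mathcal H$ satisfies $a_jh(u_j)\ge1$ for all $u_j\in\mathcal C(z,L_0)$, then also

$$|\beta_i|\le(1+|b|)(1+\|h\|^2),\qquad u_i\in\mathcal C(z,L_0/2). \tag{6.2}$$

*Proof.* Take $z=0$ and $L=2^jL_0$. Let $K$ be the kernel matrix of the $N\le CL^{n+1}$ points in $\mathcal C(0,2L)$. We first show that

$$\gamma^TK\gamma\ge\lambda\|\gamma\|_1^2\quad\text{for all }\gamma,\qquad\text{where }\lambda=\exp(-L^{1/4}). \tag{6.3}$$

Let $|\gamma_i|$ be maximal, and put $y=(u-u_i)/\sqrt t$. There are $N_1\le CL^{3/40}$ other points with $|y_k|\le1$, and each has $\sin|y_k|\ge L^{-3}$. With $M=\lceil L^{1/10}\rceil$, define

$$\psi(y)=e^{-|y|^2/2}\prod_{l=1}^n\Bigl(\frac{\sin(2\sqrt n\,y^{(l)})}{2\sqrt n\,y^{(l)}}\Bigr)^M\prod_{0<|y_k|\le1}\frac{\sin\bigl(y_k^T(y_k-y)/|y_k|\bigr)}{\sin|y_k|}.$$

This equals one at $u_i$ and vanishes at the nearby points. At the remaining points its modulus is at most $2^{-M}L^{3N_1}\le1/(2N)$. Hence

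$$\Bigl|\sum_k\gamma_k\psi(y_k)\Bigr|\ge|\gamma_i|/2\ge\|\gamma\|_1/(2N).$$

Moreover $\psi$ is a superposition of the functions $e^{\mathrm i\xi^Ty-|y|^2/2}$ with $|\xi|\le2nM+N_1$, of total weight at most $L^{3N_1}$. By (2.4) these functions have norm $e^{|\xi|^2/2}$. So $\|\psi\|\le\exp(CL^{1/5})$, and the Cauchy–Schwarz inequality gives (6.3).

For a box $\mathcal D$, let $\beta^{\mathcal D}$ be the solution obtained from the points in $\mathcal D$ alone, with the offset frozen at $b$, extended by zero. It equals $\beta$ once $\mathcal D$ contains the sample. For $\mathcal D\subset\mathcal C(0,2L)$, Lemma 2.1 and (6.3) give

$$\|\beta^{\mathcal D}\|_1\le(1+|b|)/\lambda. \tag{6.4}$$

Pass from $\mathcal C(0,L)$ to $\mathcal C(0,2L)$ by moving one face at a time. In a step from $\mathcal D$ to $\mathcal D'$, all new points satisfy $\omega^Tu_i\ge L$, where $\omega$ is the outward normal of that face. Put $\gamma=\beta^{\mathcal D'}-\beta^{\mathcal D}$. By (2.1), $\beta_i$ is related monotonically to $f(u_i)$, so that $\gamma_i(K\gamma)_i\le0$ at every point of $\mathcal D$.

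Set $\tau=L^{-1/2}$ and $\tilde\gamma_i=\gamma_ie^{-\tau\omega^Tu_i}$. Then

$$\sum_{i,k}\tilde\gamma_i\tilde\gamma_kK_{ik}\cosh\bigl(\tau\omega^T(u_i-u_k)\bigr)=\sum_ie^{-2\tau\omega^Tu_i}\gamma_i(K\gamma)_i\le e^{-2\tau L}\|\gamma\|_1^2 . \tag{6.5}$$

If $\xi$ is a centred Gaussian vector with covariance $I/t$, the left-hand side equals

$$e^{\tau^2t/2}\,\mathbb E\Bigl[\cos(\tau t\,\omega^T\xi)\,\Bigl|\sum_k\tilde\gamma_ke^{\mathrm i\xi^Tu_k}\Bigr|^2\Bigr].$$

The cosine is at least $1/2$, except on an event of probability at most $2e^{-L/(2t)}\le\lambda/6$. By (6.3), the left-hand side of (6.5) is therefore at least $(\lambda/4)\|\tilde\gamma\|_1^2$. Using (6.4), we obtain for $u_i\in\mathcal C(0,L/2)$

$$|\gamma_i|\le e^{\tau L/2}\|\tilde\gamma\|_1\le4(1+|b|)\exp\bigl(\tfrac32L^{1/4}-\tfrac12L^{1/2}\bigr).$$

Summing over the $2n$ faces and over the scales $L,2L,\dots$ gives

$$\bigl|\beta_i-\beta_i^{\mathcal C(0,L)}\bigr|\le1+|b|,\qquad u_i\in\mathcal C(0,L/2).$$

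For (6.2), take $L=L_0$ and use Lemma 2.1. For (6.1), take the least $L$ with $u_i\in\mathcal C(0,L/2)$, so that $L\le4|u_i|$, and use (6.4). □

## 7. Mislabelled data

The following result completes the proof of Theorem 1.1.

**Theorem 7.1.** For $0<\theta\le1$ there is $p_0=p_0(n,\theta)>0$ such that the following holds for $0<p\le p_0$. Let $\sigma_m>0$ and $0<c_m\le\infty$ be deterministic, with $\log(2+c)\ge\theta\Lambda$ along a subsequence. Then under $\mu_p$ we have $\liminf\mathbb E\operatorname{err}(f_m)>p$ along that subsequence.

We take $p_0<1/2$ small enough for the last assertion of Lemma 5.2 with $\delta=\theta/5$. Let

$$\mathcal E=\{u\in\Omega:g(u)f(u)<0\}.$$

Then $\operatorname{err}(f)-p\ge(1-2p)\operatorname{vol}\mathcal E/(2m)$. It suffices to exclude a further subsequence on which $\mathbb E\operatorname{vol}\mathcal E=o(m)$. Passing to a subsequence again, we may assume that the kernel is of one of three kinds:

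- *narrow*, with $t$ bounded;
- *wide*, with $t/\nu$ bounded away from zero;
- *intermediate*, with $t\to\infty$ and $t/\nu\to0$.

In the last two cases $\Lambda\to\infty$, so eventually

$$c\ge e^{\theta\Lambda/2}. \tag{7.1}$$

We shall use the fact that, whatever $b$ may be, $gb\le0$ on at least one of $\Omega_\pm$.

### 7.1. Narrow kernels

Let $t\le T$, and fix $L_0$ large in terms of $n$ and $T$. Take $z$ with $\mathcal C(z,L_0)\subset\Omega_+$. Consider the event that each of $\mathcal C(\pm z,L_0)$ contains exactly one sample point, which is mislabelled and within distance one of the centre. Its probability is bounded below, uniformly in $z$ and large $m$. Conditionally on it, the other points are uniform on the rest of $\Omega$, so the sample is regular about both centres with probability at least $1/2$.

Suppose that all this occurs and that $b\le0$. Let $u_0$ be the point near $z$, so that $\beta_0\le0$. Write $f=b+\beta_0\mathcal K(u_0,\cdot)+F$ and $c'=\min\{c,1\}$. From (6.1), $|\beta_i|\le c$, and the decay of the kernel,

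$$|F(u)|\le\tfrac1{10}c'(1+|b|)e^{-1/(2t)},\qquad|u-z|\le1 .$$

If $|b|\ge1/2$, this gives $f(z)<0$. If $|b|<1/2$, then by (2.1) either $|\beta_0|=c$ or $f(u_0)\le-1$. In both cases $|\beta_0|\ge0.35c'$, and so

$$f(z)\le(-0.35+0.15)c'e^{-1/(2t)}<0 .$$

Thus $z\in\mathcal E$. If $b\ge0$, the same argument gives $-z\in\mathcal E$. Integration over $z$ shows that $\mathbb E\operatorname{vol}\mathcal E$ is at least a constant multiple of $m$.

### 7.2. Two properties that force errors

**Lemma 7.2.** Suppose that $t\to\infty$ and that the following hold.

(A) For a sample of $m+1$ points, the expected number of correctly labelled support vectors is at least $\kappa_1m$, where $\kappa_1>0$ is fixed.

(B) For each $\epsilon>0$ there is $D$ such that, with probability tending to one uniformly in $z$, all sample points of $\mathcal C(z,2r)$ satisfy $a_if(u_i)\ge1$, and at least one of the following is true:

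- the set where $|f|\le1$ has volume at most $\epsilon r^n$ in $\mathcal C(z,r)$;
- $f$ is within $1/4$ of a polynomial of degree at most $Dr$ on $\mathcal C(z,2r)$.

Then $\mathbb E\operatorname{vol}\mathcal E$ is not $o(m)$.

*Proof.* We begin with the leave-one-out argument (Vapnik 1998). If a further example satisfies $af(u)\ge1$, then giving it multiplier zero preserves the KT conditions, so it is not a support vector of the enlarged problem. By (A) and symmetry, $\Pr(g(u)f(u)<1)\ge\kappa_1/2$. If $\mathbb E\operatorname{vol}\mathcal E=o(m)$, it follows that

$$\mathcal W=\{u\in\Omega:|f(u)|\le1\}$$

has expected volume at least $\kappa_1m/2$ for large $m$.

Cover $\Omega$ by at most $Cm/r^n$ cubes $\mathcal C(z,r)$. Fix $\rho$ large and $\epsilon$ small, and delete from $\mathcal W$:

- the cubes in which the event in (B) fails, or its first alternative holds;
- in each other cube, the exceptional set of Lemma 2.2 for the approximating polynomial $q$, with radius $\rho+1$;
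- the points within $\rho+1$ of the boundary of $\Omega$;
- the points with no mislabelled sample point within distance $\rho$.

The expected volume deleted is at most $\bigl(C\epsilon+2e^{-p\rho^n/C}+o(1)\bigr)m$. So the remainder $\mathcal W'$ has expected volume at least $\kappa_1m/4$.

For $u\in\mathcal W'$ we have $|q(u)|\le5/4$, and hence $|\nabla q|\le2\Gamma$ within distance $\rho+1$ of $u$. Some mislabelled $u_i$ lies within distance $\rho$, and $gq\le-3/4$ there. The ball about $u_i$ of radius $\rho_0=\min\{1,1/(8\Gamma)\}$ therefore lies in $\mathcal E$. Thus $\mathcal E$ fills a fraction $(\rho_0/(\rho+1))^n$ of the ball of radius $\rho+1$ about $u$. Integrating over $u$,

$$\operatorname{vol}\mathcal E\ge\bigl(\rho_0/(\rho+1)\bigr)^n\operatorname{vol}\mathcal W',$$

which is a contradiction. □

### 7.3. Wide kernels

Here $r$ is comparable with $\nu$, and Lemma 5.2 applies to a cube containing $\Omega$. All the statements below hold with probability tending to one. By Lemmas 5.2 and 2.1 and (7.1),

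$$\|w\|^2\le\|\beta\|_1\le e^{\theta\Lambda/5}<c .$$

Hence $a_if(u_i)\ge1$ for all $i$. The second alternative in (B) follows from (2.6) and (2.3), with $d$ a large multiple of $r$.

For (A), take $\delta\le1$ from Lemma 3.1, with tolerance $p$ and a cube containing the support. Take the corresponding $\epsilon$ from Lemma 5.2. Suppose the set $\mathcal S$ of correctly labelled support vectors has at most $\epsilon r^n$ members, and let $h$ be the function that Lemma 5.2 gives for it. Then $-a_ih(u_i)\ge1$ at every support vector, so $\|w\|^2\le e^{\delta\Lambda}$ by Lemma 2.1.

But the sample mean of $\ell(af)$ is zero, and its expectation is at least $2p$. This contradicts Lemma 3.1. So $\mathcal S$ has more than $\epsilon r^n$ members, which proves (A).

### 7.4. Intermediate kernels

Now $r=t$ and $t/2\le\Lambda\le t$. A bound on $\|w\|$ is no longer enough, because the correctly labelled support vectors might be concentrated in a small part of $\Omega$. We argue near a fixed $z$, using the variable $y=(u-z)/t$, in which the kernel is $e^{-t|y-y'|^2/2}$. Put $L_0=t^{20n}$. We assume regularity about $z$, and the conclusions of the lemmas of Section 5 for the polynomially many cubes used below. These and the other events that we use have probability tending to one, uniformly in $z$.

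*Bounds on the multipliers*

Lemmas 5.2 and 6.1 give $|\beta_i|\le2(1+|b|)e^{\theta\Lambda/5}$ in $\mathcal C(z,L_0/2)$, and

$$|\beta_i|\le(1+|b|)\exp\bigl(t+(t|y_i|)^{1/3}\bigr)\quad\text{for all } i. \tag{7.2}$$

By regularity, uniformly for $y$ in bounded sets,

$$\sum_ie^{-t|y_i-y|^2/8}\le e^{o(t)} . \tag{7.3}$$

Suppose $c$ is finite. We may assume that each label occurs at least $m/3$ times and, by Markov's inequality, that $\sum_{i,k}\mathcal K(u_i,u_k)\le mt^n$. Sum the losses over the points whose label is opposite to the sign of $b$. By (2.2) and the Cauchy–Schwarz inequality,

$$m|b|/3\le m+1+\|w\|(mt^n)^{1/2},\qquad\text{so}\qquad1+|b|\le C(ct^n)^{1/2}.$$

By (7.1), $|\beta_i|<c$ in $\mathcal C(z,L_0/2)$. This is trivial if $c=\infty$. In either case

$$a_if(u_i)\ge1\quad\text{for all }u_i\in\mathcal C(z,L_0/2). \tag{7.4}$$

*A moment functional*

Let $Y$ be a centred Gaussian vector with covariance $I/t$, and let $\mathbb E_Y$ denote expectation over $Y$ alone. Regarding $f$ as a function of $y$, define

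$$\mathcal L(P)=b\,\mathbb E_YP(Y)+\sum_i\beta_iP(y_i)e^{-t|y_i|^2/2},\qquad G(\zeta)=e^{t\zeta^T\zeta/2}f(\zeta).$$

Direct calculation gives $G(\zeta)=\mathcal L(e^{t\zeta^Ty})$, so $\mathcal L(y^\alpha)=t^{-|\alpha|}\partial^\alpha G(0)$. Write $G_\rho$ for the supremum of $|G|$ on the polydisc of radius $\rho$. Cauchy's estimates give

$$|\mathcal L(P)|\le\|P\|_1\max\{1,d/(\rho t)\}^d\,G_\rho,\qquad\deg P\le d. \tag{7.5}$$

Also, applying (2.7) to the cube $[-s,s]^n$ for fixed $0<s\le1$, we have for large $t$

$$\mathbb E_YQ(Y)^2\ge(s/C)^{2d}e^{-ns^2t/2},\qquad\deg Q\le d,\quad\|Q\|_1=1. \tag{7.6}$$

*Proof of* (B)

Fix a large $R$, and put $d=\lceil R^2t\rceil$ and $B=1+|b|$. By (7.2) and (7.3), $|f(\zeta)|\le Be^{t(2+R^2/2)}\le Be^d$ for $|\zeta|\le R$. By (2.5), the Taylor polynomial $q$ has error at most

$$\Delta=2B(2e\sqrt n/R)^d\qquad\text{for }|\zeta|\le2\sqrt n .$$

If $\Delta\le1/4$, the second alternative holds. Suppose that $\Delta>1/4$, which implies $B\le2|b|$, and that the first alternative fails. Then $|q|\le5\Delta$ on a subset of $[-1,1]^n$ of volume $\epsilon$. By (2.7), for $R$ large in terms of $\epsilon$, we have $|f|\le Be^{-d}$ on the unit polydisc. Hence

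$$G_1\le2|b|e^{(n/2-R^2)t}. \tag{7.7}$$

Let $A=A(n)$ be large. We may assume that $[-A,A]^n$ contains at most $(2At)^n$ sample points. Choose $Q$ vanishing at all of them, with $\deg Q\le CAt$ and $\|Q\|_1=1$. By (7.6), the first term of $\mathcal L(Q^2)$ has modulus at least $|b|e^{-CAt}$. The remaining terms have $|y_i|\ge A$ and $Q(y_i)^2\le|y_i|^{CAt}$. By (7.2) and (7.3), their sum has modulus at most $|b|e^{-A^2t/9}$. For large $A$ it follows that

$$|\mathcal L(Q^2)|\ge\tfrac12|b|e^{-CAt}.$$

But (7.5) gives $|\mathcal L(Q^2)|\le(CA)^{CAt}G_1$. This contradicts (7.7) when $R$ is large. With (7.4), this proves (B).

*Proof of* (A)

Take $\kappa$ and $C_1$ from Lemma 5.3. Let $\rho=\rho(n,p)\le1/(16\sqrt n)$ be small, and put

$$R=eC_1\sqrt n\,\rho,\qquad\eta=\kappa\rho/2,\qquad A=3/\rho+2\sqrt n .$$

We claim that there is $\epsilon=\epsilon(n,p)>0$ with the following property. If the ball of radius $At$ about $z$ lies in $\Omega_+$ and $b\le0$, then this ball contains more than $\epsilon t^n$ support vectors with label $+1$.

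We first find a place where the multipliers are nearly maximal. Let $M'$ be the maximum of $|\beta_i|e^{-\rho t|y_i|}$, attained at the index $0$, and put $M=|\beta_0|$. We use

$$\rho|y_i|-\tfrac12|y_i-y|^2\le\rho|y|+\rho^2-\tfrac14|y_i-y|^2. \tag{7.8}$$

We may assume that there is a plus point with $|y|\le1$. At that point $w\ge1+|b|$ by (7.4), while $w\le M'e^t$ by (7.8) and (7.3). So $M'\ge(1+|b|)e^{-t}$, and comparison with (7.2) gives $|y_0|\le3/\rho$.

Move the origin of $y$ to the integer point $z'$ nearest to $u_0$, and define $\mathcal L$ and $G$ with this origin. Now $|y_0|\le\sqrt n/t$, and by maximality

$$|\beta_i|\le CMe^{\rho t|y_i|}\quad\text{for all } i. \tag{7.9}$$

By (7.3), (7.8) and (7.9), $|w(\zeta)|\le Me^{2R^2t}$ for $|\zeta|\le R$. Lemma 5.3 applies to $\mathcal C(z',\rho t)$, and implies in particular that this cube contains a plus point. At that point $w\ge|b|$. Hence $|f(\zeta)|\le2Me^{2R^2t}$ for $|\zeta|\le R$.

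Next we show that the many sign changes make $f$ far smaller than $M$. Take $d=\lfloor\kappa\rho t\rfloor$. By (2.5), the Taylor polynomial $q$ of $f$ has error at most

$$\Delta=4Me^{2R^2t}(eC_1)^{-d}$$

on the polydisc of radius $\rho$. By (7.4), $a_iq\ge-\Delta$ at the sample points of $\mathcal C(z',\rho t)$. Lemma 5.3 gives $|q|\le C_1^d\Delta$ on the polydisc. Since $R^2$ is of order $\rho^2$, for small $\rho$ we obtain

$$G_\rho\le8M\exp\bigl(2R^2t+n\rho^2t/2-d\bigr)\le Me^{-\eta t}.$$

Let $\mathcal L_0$ be $\mathcal L$ with the sum restricted to $y_i\in[-1,1]^n$. If $\deg P\le\rho t$, then by (7.9) and (7.3) the omitted terms amount to at most $\|P\|_1Me^{-t/8}$. So (7.5) gives

$$|\mathcal L_0(P)|\le2\|P\|_1Me^{-\eta t},\qquad\deg P\le\rho t. \tag{7.10}$$

Suppose that the set $\mathcal S$ of plus support vectors in $[-1,1]^n$ has at most $\epsilon t^n$ members. We test (7.10) with two polynomials.

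First choose $Q$ vanishing on $\mathcal S$, with $\deg Q\le C\epsilon^{1/n}t$ and $\|Q\|_1=1$. Because $b\le0$, every term of $\mathcal L_0(Q^2)$ is non-positive. By (7.6), with $s$ and then $\epsilon$ small, $\mathbb E_YQ(Y)^2\ge e^{-\eta t/3}$. Hence

$$|b|\le2Me^{-2\eta t/3}.$$

Then let $P$ be the polynomial that Lemma 5.1 gives for $\mathcal S$, with $\delta=\eta/3$. It satisfies $\beta_iP(y_i)\le-|\beta_i|$ throughout the cube. Also $\mathbb E_Y|P(Y)|\le\|P\|_1\mathbb E_Ye^{t|Y|^2/4}\le C\|P\|_1$. Keeping only the term with index $0$ in the sum, we find

$$\tfrac12M\le|\mathcal L_0(P)|+C|b|\,\|P\|_1\le CMe^{-\eta t/3}.$$

This is impossible for large $t$, and the claim follows.

If $b\ge0$, the same argument applies at $-z$ with the signs reversed. So, with probability tending to one, the two balls of radius $At$ about $\pm z$ together contain more than $\epsilon t^n$ correctly labelled support vectors. Since $t/\nu\to0$, the admissible $z$ have volume $(1-o(1))m$. Each sample point is counted for a set of $z$ of volume at most $C(At)^n$. Integration over $z$ proves (A).

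Lemma 7.2 now disposes of the wide and intermediate cases. This proves Theorem 7.1, and with it Theorem 1.1. □

## 8. Additional issues

With a Gaussian kernel and distinct points, the *standard problem* of Fletcher and Zanghirati (2010) has the same classifier as (1.1) with $c=\infty$. Taking $\theta=1$ in Theorem 7.1 gives the following.

**Corollary 8.1.** For $0<p\le p_0(n,1)$ and every deterministic sequence of widths, exact separation under $\mu_p$ satisfies $\liminf\mathbb E\operatorname{err}(f_m)>p$.

As an alternative to choosing $c$, they propose that the user prescribe a margin $\hat h$. Posed in $\mathcal H$, their problem is

$$\underset{\|w\|=1,\ b}{\text{minimize}}\quad\sum_i\bigl(\hat h-a_i(w(v_i)+b)\bigr)_+ . \tag{8.1}$$

**Corollary 8.2.** Let $\hat h_m$ and $\sigma_m$ be deterministic and positive, and suppose that (1.2) and (1.3) hold with $c=1/(m\hat h^2)$. Then, for every compactly supported distribution, the errors of global solutions of (8.1) tend almost surely to $\operatorname{err}_*$.

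*Proof.* After division by $\hat h$, the problem is to minimize the training loss of (1.1) subject to $\|w\|^2=cm$. The functions $h_m$ of Section 3 have $\|h_m\|^2=o(cm)$. They can be made feasible, with the same training loss, by adding a function that vanishes at the data. The rest of the proof in Section 3 is unchanged. □

## 9. Conclusion

We have determined the deterministic penalties and widths for which the Gaussian SVM in a fixed dimension is consistent for all compactly supported distributions. When (1.2) fails, the majority class can overrule the minority. When (1.3) fails, mislabelled points cause errors on a set of positive probability. For a fixed width the interval between these two failures is very large, which supports the use of large penalties even when exact separation is undesirable.

The theorem is asymptotic, and gives no numerical prescription when $n$ is so large that $m^{1/n}$ is close to one. The distribution that exhibits a failure depends on the parameter sequences. We have not determined the consistency region for each individual distribution, nor the size of the limiting error outside it. Parameters chosen from the data are also not covered.
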